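\documentclass[11pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,fullpage,hyperref}
\newtheorem{myThm}{Theorem}
\newtheorem{myCor}{Corollary}
\newtheorem{myLemma}{Lemma}
\theoremstyle{definition}
\newtheorem{myAssum}{Assumption}
\newtheorem{myDef}{Definition}
\newtheorem{myRemark}{Remark}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\O{\mathcal{O}}\def\D{\mathcal{D}}
\def\X{\mathcal{X}}\def\Y{\mathcal{Y}}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\p{\mathbf{p}}
\def\g{\mathbf{g}}\def\gh{\widehat{\mathbf{g}}}\def\xs{\mathbf{x}_\star}
\def\bb{\mathbf{b}}\def\be{\mathbf{e}}\def\bn{\mathbf{n}}\def\br{\mathbf{r}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}
\def\bxi{\bm{\xi}}\def\bom{\bm{\omega}}\def\bal{\bm{\alpha}}
\def\Risk{\mathrm{Risk}}\def\dd{\,\mathrm{d}}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\inner[2]{\langle #1,#2\rangle}
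\allowdisplaybreaks

\title{The Sharp Crossover from Non-Smooth to Accelerated Rates\\ in Universal Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strongly convex objective can be minimized at the rate $1/T$ when it is Lipschitz, and at an accelerated linear rate when it is smooth. Universal methods obtain both rates without being told which case applies. For a $\lambda$-strongly convex, $G$-Lipschitz objective with unknown condition number $\kappa\le\infty$, \citet{zhao25} guarantee an error of order $\frac{G^2}{\lambda}\min\{e^{-T/(6\sqrt\kappa)},\frac{\log T}{T}\}$ after $T$ queries. We determine how far this bound can be improved, including its leading constant. As $T,\kappa\to\infty$, and up to a factor $1+o(1)$ in the number of queries, the minimax error is $\frac{G^2}{\lambda T}\Psi(T/\sqrt\kappa)$, where $\Psi$ is the least action of a pendulum whose Lagrangian is truncated at zero. The lower bound holds for randomized methods that know every parameter. We then show that one deterministic method, which knows neither $G$ nor $\kappa$, attains the entire curve. Universality therefore costs only $o(T)$ queries at every level of smoothness.
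\end{abstract}

\section{Introduction}
\label{sec:intro}

First-order optimization of a $\lambda$-strongly convex function has two classical regimes~\citep{ny83,nesterov18}. If the gradients are bounded by $G$, the optimal error after $T$ queries is of order $G^2/(\lambda T)$. If the function is $L_\ell$-smooth, the optimal error decays as $\exp(-\Theta(T/\sqrt\kappa))$, where $\kappa\triangleq L_\ell/\lambda$.

A \emph{universal} method adapts to the smoothness without knowing it~\citep{nesterov15}. Under strong convexity, \citet{levy17} gave such a method with a non-accelerated linear rate. Acceleration was obtained by \citet[Theorem~4]{zhao25}, who combined an online-to-batch conversion with a guess-and-check procedure to prove
\begin{equation}
\label{eq:source}
\ell(\x_T^\dagger)-\ell(\xs)\le\O\left(\frac{G^2}{\lambda}\min\left\{\exp\Big(\frac{-T}{6\sqrt\kappa}\Big),\frac{\log T}{T}\right\}\right)
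\end{equation}
for the output $\x_T^\dagger$, given only $\lambda$ and $T$. More recently, \citet{jiang26} and \citet{kuruzov26} obtained query complexities of optimal order under unknown H\"older smoothness and unknown growth.

Optimal order does not settle how far Eq.~\eqref{eq:source} can be improved. As \citet[Remark~6]{zhao25} point out, a constant factor in the number of queries changes a linear rate exponentially. For example, splitting the budget between two methods doubles the non-smooth error and halves the smooth exponent.

\paragraph{Sharp Constants.}
For smooth objectives with known parameters, the best contraction per query is $(1-1/\sqrt\kappa)^2$~\citep{vanscoy18,taylor23,drori22}. \citet{upadhyaya26} extended the exact distance guarantee to composite problems, and \citet{drori26} determined the exact function-value risk under several initial conditions. These results are normalized at the starting point and make no use of a gradient bound on the domain. For Lipschitz objectives, the classical bounds place the constant of $G^2/(\lambda T)$ between $1/2$ and $2$~\citep{nesterov18,lacoste12}, and \citet{zhu26} computed sharp constants for averages of subgradient iterates. Without strong convexity, \citet{zoll26} designed optimized methods for H\"older classes.

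The objectives in Eq.~\eqref{eq:source} are Lipschitz and smooth at once, and the two properties interact when $T$ is comparable to $\sqrt\kappa$. The works above leave two questions. What is the minimax error of this class? Can one method attain it for all $\kappa$ simultaneously?

\medskip\noindent\textbf{Our Contributions.}~We answer both questions in terms of the function
\begin{equation}
\label{eq:psi}
\Psi(s)\triangleq\min_{\theta(0)=0,\ \theta(1)=\pi/2}\ \int_0^1\Big(\tfrac12\dot\theta(t)^2-s^2\big(1-\cos\theta(t)\big)\Big)_+\dd t,
\end{equation}
where $\theta$ ranges over absolutely continuous paths in $[0,\pi/2]$.
\begin{enumerate}
\item[(i)] We prove a lower bound of $\frac{G^2}{\lambda T}\Psi(T/\sqrt\kappa)$, up to lower-order corrections, for all randomized methods (Theorem~\ref{thm:lower}). The hard instance changes form at $T\approx\ln(1+\sqrt2)\sqrt\kappa$. For smaller budgets, every gradient it reveals has norm about $G$. For larger budgets, it ends with a phase of shrinking gradients.
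\item[(ii)] We match this bound with a method that knows neither $G$ nor $L_\ell$ (Theorem~\ref{thm:upper}). The optimal schedule depends on $\kappa$ from the start, so a wrong guess might be expected to cost a constant factor. We prove that it does not: progress made under an optimistic guess can be converted, without any query, into all the progress that a more cautious schedule would have made in the same time.
\end{enumerate}
Table~\ref{table:results} compares the bounds. Relative to Eq.~\eqref{eq:source}, the factor $\log T$ disappears, the constant $1/6$ in the exponent rises to $2$, and the linear rate gains a prefactor $1/\sqrt\kappa$.

\begin{table}[t]
\centering
\caption{Error bounds for Lipschitz, strongly convex objectives, in units of $G^2/\lambda$. The last two rows are stated in the regime of Corollary~\ref{cor:sharp}(ii).}
\label{table:results}
\medskip
\begin{tabular}{lll}
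\toprule
\textbf{Result}&\textbf{Error}&\textbf{Knows $G,L_\ell$}\\
\midrule
Upper bound~\citep{zhao25}&$\O\big(\min\{e^{-T/(6\sqrt\kappa)},(\log T)/T\}\big)$&No\\
Upper bound [Theorem~\ref{thm:upper}]&$(1+o(1))\,\Psi(T/\sqrt\kappa)/T$&No\\
Lower bound [Theorem~\ref{thm:lower}]&$(1-o(1))\,\Psi(T/\sqrt\kappa)/T$&Yes\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Organization.}~Section~\ref{sec:prelim} fixes the model and solves the variational problem. Section~\ref{sec:lower} gives the lower bound, Section~\ref{sec:upper} gives the universal method, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Problem Setups and Preliminaries}
\label{sec:prelim}

\noindent\textbf{Notations.}~We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. The norm is Euclidean, $\Pi_\Y$ is the projection onto $\Y$, and $\D_h(\x,\y)\triangleq h(\x)-h(\y)-\inner{\nabla h(\y)}{\x-\y}$. A dot denotes a time derivative. Constants hidden by $\O(\cdot)$ are absolute. Throughout, $A(\theta)\triangleq1-\cos\theta$, so that $\sin^2\theta=A(2-A)$ and $A=\sin\theta\tan(\theta/2)$.

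\subsection{Offline Optimization: Minimax Risk and Universality}

We minimize $\ell$ over a known domain $\X$ and denote the minimizer by $\xs$.

\begin{myAssum}
\label{assum:class}
The set $\X\subset\R^d$ is non-empty, compact and convex. The function $\ell$ is $\lambda$-strongly convex and $L_\ell$-smooth on $\R^d$, and $\norm{\nabla\ell}\le G$ on $\X$. We allow $L_\ell=\infty$, in which case $\nabla\ell$ is a selection of subgradients.
\end{myAssum}

A query at $\x\in\X$ returns $\ell(\x)$ and $\nabla\ell(\x)$. A method makes at most $T$ queries and outputs $\x_T^\dagger\in\X$. The dimension-free minimax risk is
\[
\Risk_T\triangleq\sup_{d,\X}\ \inf_{\text{methods}}\ \sup_{\ell}\ \E\big[\ell(\x_T^\dagger)\big]-\ell(\xs),
\]
where methods may be randomized and may depend on $\lambda$, $G$ and $L_\ell$. A method is \emph{universal} if it depends only on $\X$, $\lambda$ and $T$. This is the weak universality of \citet{zhao25}.

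Rescaling the argument and the value of $\ell$ shows that $\Risk_T$ is proportional to $G^2/\lambda$ for fixed $T$ and $\kappa$. We therefore take $\lambda=1$ in all constructions and proofs. Then $h\triangleq\ell-\frac12\norm{\cdot}^2$ is convex and $(\kappa-1)$-smooth. By \citet[Theorem~2.1.5]{nesterov18}, the inequality
\begin{equation}
\label{eq:coco}
\D_h(\x,\y)\ge\frac\rho2\norm{\nabla h(\x)-\nabla h(\y)}^2
\end{equation}
holds for all $\x,\y$ whenever $0\le\rho\le1/(\kappa-1)$.

\subsection{The Crossover Function: A Least-Action Problem}
\label{subsec:path}

Fix a horizon $H>0$ and a parameter $\gamma\ge0$, which will be close to $T$ and $1/\kappa$. Define the speed
\[
w(\theta)\triangleq\sqrt{\max\{K^2-2\gamma A(\theta),\ 2\gamma A(\theta)\}},\qquad\text{where $K>0$ solves}\quad\int_0^{\pi/2}\frac{\mathrm d\theta}{w(\theta)}=H.
\]
The integral decreases continuously and strictly from $\infty$ to $0$ as $K$ grows, so $K$ is well defined. Note that $w^2\ge K^2/2$. Let $\theta_\gamma(t)$ solve $\dot\theta=w(\theta)$ with $\theta(0)=0$, so that $\theta_\gamma(H)=\pi/2$. Its accumulated cost is
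\[
C_\gamma(t)\triangleq\int_0^t\big(\tfrac12w^2-\gamma A\big)\dd t'.
\]
We drop subscripts and arguments when they are clear.

Let $t_1$ be the last time in $[0,H]$ at which $4\gamma A\le K^2$. In the \emph{first phase} $[0,t_1]$, the path is a pendulum, with $\dot w=-\gamma\sin\theta$. In the \emph{second phase} $(t_1,H]$, we have $w^2=2\gamma A$ and $\dot w=\gamma\sin\theta$, and $C$ is constant. Set
\[
\sigma\triangleq\frac{K^2}{w^2+2\gamma A}\in(0,1],\qquad P\triangleq\sigma w.
\]
Thus $\sigma=1$ in the first phase and $\sigma=K^2/(2w^2)$ in the second. In both phases,
\begin{equation}
\label{eq:identities}
\dot C=\sigma\big(\tfrac12w^2-\gamma A\big)=Pw-\tfrac12K^2,\qquad\dot P=-\gamma\sigma\sin\theta.
\end{equation}
The following lemma, proved in Appendix~\ref{app:support}, shows that this path solves Eq.~\eqref{eq:psi}.

\begin{myLemma}
\label{lem:path}
The following statements hold.
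\begin{enumerate}
\item[(i)] $C_\gamma(H)=\Psi(H\sqrt\gamma)/H$.
\item[(ii)] $t_1\sqrt\gamma\le2$, and $t_1<H$ if and only if $H\sqrt\gamma>\ln(1+\sqrt2)$.
\item[(iii)] $\Psi$ is positive, and $0\le\Psi(s)-\Psi(s')\le s'^2-s^2$ for $0\le s\le s'$. Moreover,
\[
\Psi(0)=\frac{\pi^2}{8},\qquad\Psi(s)=(1+o(1))\,8(3-2\sqrt2)\,e^{\pi/2}\,s\,e^{-2s}\quad\text{as }s\to\infty.
\]
\end{enumerate}
\end{myLemma}

\section{Lower Bound for Lipschitz and Smooth Objectives}
\label{sec:lower}

Section~\ref{subsec:chain} reduces the lower bound to a system of scalar inequalities. Section~\ref{subsec:risk} solves the system using the least-action path.

\subsection{A Chain with Varying Slopes}
\label{subsec:chain}

Let $1<\kappa<\infty$, $\rho=1/(\kappa-1)$ and $n=T+1$, and let $\be_1,\dots,\be_n$ be the standard basis of $\R^n$. For parameters $G_j>0$, $\omega_j\ge0$ and a small $\varepsilon>0$, put
\[
\bv_j\triangleq G_j\be_j+\frac1{1+\rho}\sum_{i<j}\omega_i\be_i,\qquad b_j\triangleq\sum_{i=j}^{n-1}(\rho G_i^2+\varepsilon).
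\]
Write $\bv(\bal)=\sum_j\alpha_j\bv_j$ for $\bal$ in the probability simplex $\Delta_n$. The hard objective is $\ell=h+\frac12\norm{\cdot}^2$, where
\begin{equation}
\label{eq:hard}
h(\x)\triangleq\max_{\bal\in\Delta_n}\Big\{\sum_j\alpha_jb_j-\inner{\bv(\bal)}{\x}-\frac\rho2\norm{\bv(\bal)}^2\Big\}.
\end{equation}
Smoothed maxima that reveal one coordinate per query are a standard tool~\citep{guzman15}, and Eq.~\eqref{eq:hard} has the form used by \citet{drori22}. We hide the coordinates by a random rotation, as in \citet{woodworth17}. Our task is to choose the parameters under a gradient bound. The next lemma is proved in Appendix~\ref{app:chain}.

\begin{myLemma}
\label{lem:chain}
Suppose that $G_j,\xi_j>0$, $\omega_j\in[0,\xi_j]$ and $U_1,\dots,U_{n+1}\in\R$ satisfy
\begin{equation}
\label{eq:chain}
G_j\xi_j\ge U_j,\qquad U_j-U_{j+1}\ge\omega_j\xi_j+\rho G_j^2\qquad\text{for all }j\in[n].
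\end{equation}
Then
\[
\Risk_T\ge\frac{G^2}{\lambda}\cdot\frac{U_{n+1}-\frac12\norm{\bxi-\bom}^2}{(\max_jG_j+2\norm{\bxi})^2}.
\]
\end{myLemma}

\subsection{Implication to the Minimax Risk}
\label{subsec:risk}

In Eq.~\eqref{eq:chain}, each query uses up part of the quantity $U_j$. A large slope $G_j$ is charged through smoothness. A small slope forces a large coordinate $\xi_j$, which is charged through strong convexity. The least-action path balances the two charges under the cap $G_j\approx1$: at the time of the $j$-th query, we take $G_j\approx\sqrt\sigma$ and $\omega_j\approx\xi_j\cos\theta$. This gives the following bound, proved in Appendix~\ref{app:lower}.

\begin{myThm}
\label{thm:lower}
There is an absolute constant $N_0$ such that, for all $T\ge N_0$ and $\kappa\in[N_0,\infty]$,
\[
\Risk_T\ge(1-\delta)\frac{G^2}{\lambda T}\,\Psi\Big((1+\delta)\frac{T}{\sqrt\kappa}\Big),\qquad\text{where }\delta=\O\big(T^{-1/3}+\kappa^{-1/2}\big).
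\]
\end{myThm}

\section{Universal Optimization with Sharp Constants}
\label{sec:upper}

Our method follows the same path, with the angle measuring its progress. Section~\ref{subsec:step} defines one step, Section~\ref{subsec:turn} shows how to change the smoothness guess without loss, and Section~\ref{subsec:method} assembles the method. We work on a compact convex set $\Y\subseteq\X$ that contains $\xs$.

\subsection{A Step Between Two Angles}
\label{subsec:step}

For $\theta\in[0,\pi/2]$, points $\p,\x\in\Y$, a number $\hat h$ and a comparator $\z\in\Y$, define
\begin{equation}
\label{eq:potential}
\Phi\triangleq A(\theta)\big(\hat h-h(\z)\big)+\tfrac12\norm{\bu}^2-\tfrac12\norm{\z}^2+\tfrac12\tan^2\theta\,\norm{\x-\bu}^2,\qquad\bu\triangleq A(\theta)\p+\cos\theta\,\z.
\end{equation}
The last term of $\Phi$ is omitted when $\theta=\pi/2$.

\begin{myDef}[Certificate]
A pair $(\p,\x)\in\Y^2$ is a \emph{$(\theta,B)$-certificate} if, with $\hat h=h(\p)$, we have $\Phi\le B$ for every $\z\in\Y$.
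\end{myDef}

Every pair is a $(0,0)$-certificate, and a $(\pi/2,B)$-certificate satisfies $\ell(\p)-\ell(\xs)\le B$. The goal is thus to raise the angle from $0$ to $\pi/2$ at the least cost.

Fix $\rho\ge0$, a guess for $1/(\kappa-1)$. For $0\le\theta<\theta_+\le\pi/2$, write $c=\cos\theta$, $c_+=\cos\theta_+$, $A_+=1-c_+$ and $a=c-c_+$, and set
\[
\beta\triangleq\frac{a}{cA_+},\qquad\eta\triangleq\frac{ac_+/A_++\rho}{1+c_++\rho},\qquad M(\theta,\theta_+)\triangleq\frac{a^2/A_+-\rho\sin^2\theta}{1+c_++\rho}.
\]
A \textsc{Step} from $\theta$ to $\theta_+$ makes one query, at $\y$, and updates the pair by
\begin{equation}
\label{eq:step}
\begin{aligned}
\y&=(1-\beta)\p+\beta\x,&\g&=\nabla\ell(\y)+\x-\y,\\
\x_+&=\Pi_\Y[\x-\eta\g],\qquad&\p_+&=\y-\rho(1-\eta)\gh,
\end{aligned}
\end{equation}
where $\gh\triangleq(\x-\x_+)/\eta$. If $\eta=0$, which requires $\rho=c_+=0$, we set $\gh=\g$.

This is a variant of the stabilized online-to-batch conversion~\citep{cutkosky19} with cumulative weights $\sec\theta-1$. It uses the full strength of Eq.~\eqref{eq:coco}, as do the optimized methods of \citet{kim16}, \citet{jang25} and \citet{upadhyaya26}. A moving comparator such as $\bu$ appears in \citet{zamani23}. The next two lemmas, proved in Appendices~\ref{app:steps} and~\ref{app:discrete}, bound the cost of the steps by the action.

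\begin{myLemma}
\label{lem:steps}
Let $0\le\vartheta_0<\dots<\vartheta_k\le\pi/2$ satisfy $M_i\triangleq M(\vartheta_{i-1},\vartheta_i)\ge0$ for $i\in[k]$. Starting from a $(\vartheta_0,B)$-certificate, apply \textsc{Step} along these angles and then query the final $\p$. All resulting points lie in $\Y$. Suppose further that $\norm{\g}\le\bar G$ at each step, and that Eq.~\eqref{eq:coco} holds for every two consecutive query points, with the earlier point as first argument. Then the final pair is a $(\vartheta_k,B')$-certificate, where
\[
B'=B+\frac{\bar G^2}{2}\Big(M_1+\sum_{i=2}^k\big(M_i-\rho A(\vartheta_{i-1})\big)_+\Big).
\]
\end{myLemma}

\begin{myLemma}
\label{lem:discrete}
Let $0\le t<t+\tau\le H$, $\zeta\triangleq\tau\sqrt\gamma\le1/5$ and $\rho=\zeta^2/(1-\zeta)^2$. For $\theta=\theta_\gamma(t)$ and $\theta_+=\theta_\gamma(t+\tau)$,
\[
M(\theta,\theta_+)\ge0,\qquad M(\theta,\theta_+)-\rho A(\theta)\le\frac{2\tau}{1-\zeta}\big(C_\gamma(t+\tau)-C_\gamma(t)\big).
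\]
\end{myLemma}

\subsection{Changing the Smoothness Guess}
\label{subsec:turn}

Suppose that we have followed $\theta_\gamma$ until time $t$ and then find that $\gamma$ is too large. Restarting would waste $t$ queries. Simply adopting the schedule of some $\gamma'<\gamma$ does not work either: the two angles differ, and $C_\gamma(t)$ can exceed $C_{\gamma'}(t)$.

We therefore change the angle of the certificate itself. For $\theta,\theta'\in(0,\pi/2)$, a \textsc{Turn} from $\theta$ to $\theta'$ makes no query, keeps $\p$, and replaces $\x$ by
\[
\x'=\Pi_\Y\Big[\p+\frac{1+\sec\theta}{1+\sec\theta'}(\x-\p)\Big].
\]

\begin{myLemma}
\label{lem:turn}
A \textsc{Turn} maps a $(\theta,B)$-certificate to a $(\theta',B')$-certificate, where
\[
B'=B\max\left\{\frac{A(\theta')}{A(\theta)},\ \frac{\tan^2(\theta'/2)}{\tan^2(\theta/2)}\right\}.
\]
\end{myLemma}

The main observation behind universality is that the least-action paths are ordered with respect to exactly these two ratios.

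\begin{myLemma}
\label{lem:monotone}
Fix $0<t<H$. Both
\[
\frac{C_\gamma(t)}{A(\theta_\gamma(t))}\qquad\text{and}\qquad\frac{C_\gamma(t)}{\tan^2(\theta_\gamma(t)/2)}
\]
are non-increasing in $\gamma\ge0$. Consequently, for any $\gamma'<\gamma$ and $\Lambda>0$, a \textsc{Turn} maps a $(\theta_\gamma(t),\Lambda C_\gamma(t))$-certificate to a $(\theta_{\gamma'}(t),\Lambda C_{\gamma'}(t))$-certificate.
\end{myLemma}

The two lemmas are proved in Appendices~\ref{app:turn} and~\ref{app:monotone}.

\subsection{The Universal Method}
\label{subsec:method}

Algorithm~\ref{alg:main} first localizes $\xs$, so that $\norm{\g}\le(1+o(1))G$ afterwards. It then applies the guess-and-check idea of \citet{zhao25} to blocks of steps. A failed check discards one block, lowers $\gamma$ slightly, and invokes Lemma~\ref{lem:monotone}. In Lemma~\ref{lem:steps}, the first step of a block does not receive the credit $\rho A$. When this matters, Line~\ref{line:prime} opens the block with a step for which $M=0$. The guarantee is proved in Appendix~\ref{app:upper}.

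\begin{algorithm}[t]
\caption{Universal Method Along Least-Action Paths (written for $\lambda=1$)}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Budget $T$, domain $\X$, and any $\z_1\in\X$.
\STATE Set $m=\lceil T^{1/3}\rceil$, $F=\lceil2m\ln T\rceil$, $J=\big\lfloor\frac{T-m^2-m-(2m+1)F}{m+2}\big\rfloor$ and $H=Jm$.
\STATE For $i\in[m^2]$, compute $\z_{i+1}=\Pi_\X[\z_i-\nabla\ell(\z_i)/i]$.
\STATE Set $\Y=\{\z\in\X:m^4\norm{\z-\z_{m^2+1}}^2\le\sum_{i\le m^2}\norm{\nabla\ell(\z_i)}^2\}$.
\STATE \textbf{Initialization:} $\p=\x=\z_{m^2+1}$, $t=0$, $\sqrt\gamma=1/5$.
\WHILE{$t<H$}
\STATE Save $(\p,\x)$. Set $\tau=1/2$ if $t=0$ and $\tau=1$ otherwise. Set $\rho=\tau^2\gamma/(1-\tau\sqrt\gamma)^2$.
\STATE\label{line:prime} If $t>0$ and $\gamma>0$: find $\theta_-\in(0,\theta_\gamma(t))$ with $M(\theta_-,\theta_\gamma(t))=0$, \textsc{Turn} from $\theta_\gamma(t)$ to $\theta_-$, and \textsc{Step} back to $\theta_\gamma(t)$.
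\STATE \textsc{Step} along $\theta_\gamma(t),\theta_\gamma(t+\tau),\dots,\theta_\gamma(t+m)$, and then query $\p$.
\IF{Eq.~\eqref{eq:coco} holds for every two consecutive query points of this block, as in Lemma~\ref{lem:steps}}
\STATE Accept the block: $t\gets t+m$.
\ELSE
\STATE Restore $(\p,\x)$. Set $\sqrt{\gamma'}=(1-1/m)\sqrt\gamma$, and reset $\gamma'=0$ if $\sqrt{\gamma'}<T^{-2}$.
\STATE If $t>0$, \textsc{Turn} from $\theta_\gamma(t)$ to $\theta_{\gamma'}(t)$. In either case, set $\gamma\gets\gamma'$.
\ENDIF
\ENDWHILE
\ENSURE $\x_T^\dagger=\p$.
\end{algorithmic}
\end{algorithm}

\begin{myThm}
\label{thm:upper}
There is an absolute constant $T_0$ such that the following holds for all $T\ge T_0$. Under Assumption~\ref{assum:class}, for every $\kappa\in[1,\infty]$, Algorithm~\ref{alg:main} applied to $\ell/\lambda$ makes at most $T$ queries and ensures
\[
\ell(\x_T^\dagger)-\ell(\xs)\le(1+\delta)\frac{G^2}{\lambda T}\,\Psi\Big((1-\delta)\frac{T}{\sqrt\kappa+4}\Big),\qquad\text{where }\delta=\O\big(T^{-1/3}\log T\big).
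\]
The method uses neither $G$ nor $L_\ell$.
\end{myThm}

By Lemma~\ref{lem:path}(iii), this error is at most
\[
\O\left(\frac{G^2}{\lambda}\Big(\frac1T+\frac1{\sqrt\kappa}\Big)\exp\Big(-\frac{2(1-\delta)T}{\sqrt\kappa+4}\Big)\right),
\]
which improves both terms of Eq.~\eqref{eq:source}. Together with Theorem~\ref{thm:lower}, it answers our two questions.

\begin{myCor}
\label{cor:sharp}
Let $\min\{T,\kappa\}\to\infty$, where $\kappa=\infty$ is allowed.
\begin{enumerate}
\item[(i)] With a budget of $(1+o(1))T$ queries, Algorithm~\ref{alg:main} has error at most $\Risk_T$.
\item[(ii)] If $T^{2/3}\log T=o(\sqrt\kappa)$, then $\Risk_T$ and the worst-case error of Algorithm~\ref{alg:main} with budget $T$ both equal $(1+o(1))\frac{G^2}{\lambda T}\Psi(T/\sqrt\kappa)$.
\end{enumerate}
\end{myCor}

\begin{myRemark}
\citet{zhao25} suggest that Lipschitz continuity might be necessary for universality. It is not needed for the exponent. On any closed convex domain, one query shows that $\xs$ lies within distance $\norm{\nabla\ell(\z_1)}/\lambda$ of $\z_1$. On that ball, a smooth objective has gradient norm at most $(1+\kappa)\norm{\nabla\ell(\z_1)}$. After restricting the domain to the ball, Theorem~\ref{thm:upper} holds with $\min\{G,(1+\kappa)\norm{\nabla\ell(\z_1)}\}$ in place of $G$, even if $G=\infty$.
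\end{myRemark}

\section{Conclusion}
\label{sec:conclusion}

We determined the minimax error for Lipschitz, smooth and strongly convex objectives across the transition from the sublinear to the accelerated rate. One least-action path produces both the hard instance and the optimal schedule. An ordering of these paths lets a single method attain the whole curve without knowing the smoothness.

The two bounds match as $T$ and $\kappa$ grow, and we do not determine the exact risk at fixed values of them. Our method needs $\lambda$, the budget $T$ and exact function values, and its analysis assumes smoothness and strong convexity on all of $\R^d$. We leave open whether the same curve is attainable without knowing $\lambda$, and what replaces it under H\"older smoothness.

\begin{thebibliography}{99}
\small
\bibitem[Cutkosky(2019)]{cutkosky19} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. In \emph{ICML}, 2019.
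\bibitem[Drori(2026)]{drori26} Y.~Drori. Exact oracle complexity for function-value suboptimality under weighted initial conditions. arXiv:2609.33360, 2026.
\bibitem[Drori and Taylor(2022)]{drori22} Y.~Drori and A.~Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{Journal of Complexity}, 68, 2022.
\bibitem[Guzm\'an and Nemirovski(2015)]{guzman15} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31, 2015.
\bibitem[Jang et~al.(2025)]{jang25} U.~Jang, S.~Das Gupta, and E.~K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. \emph{Mathematical Programming}, 2025.
\bibitem[Jiang et~al.(2026)]{jiang26} L.~Jiang, K.~Tang, and Z.~Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.
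\bibitem[Kim and Fessler(2016)]{kim16} D.~Kim and J.~A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Mathematical Programming}, 159, 2016.
\bibitem[Kuruzov et~al.(2026)]{kuruzov26} I.~Kuruzov, A.~Vyguzov, I.~Dorofeev, and A.~Gasnikov. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731, 2026.
\bibitem[Lacoste-Julien et~al.(2012)]{lacoste12} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem[Levy(2017)]{levy17} K.~Y. Levy. Online to offline conversions, universality and adaptive minibatch sizes. In \emph{NIPS}, 2017.
\bibitem[Nemirovski and Yudin(1983)]{ny83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(2015)]{nesterov15} Y.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Mathematical Programming}, 152, 2015.
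\bibitem[Nesterov(2018)]{nesterov18} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem[Taylor and Drori(2023)]{taylor23} A.~Taylor and Y.~Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem[Upadhyaya et~al.(2026)]{upadhyaya26} M.~Upadhyaya, D.~Berg Thomsen, A.~Dieuleveut, and A.~B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.
\bibitem[Van Scoy et~al.(2018)]{vanscoy18} B.~Van Scoy, R.~A. Freeman, and K.~M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. \emph{IEEE Control Systems Letters}, 2, 2018.
\bibitem[Woodworth and Srebro(2017)]{woodworth17} B.~Woodworth and N.~Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.
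\bibitem[Zamani and Glineur(2023)]{zamani23} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\bibitem[Zhao et~al.(2025)]{zhao25} Y.~Zhao, Y.-H. Yan, K.~Y. Levy, and P.~Zhao. Gradient-variation online adaptivity for accelerated optimization with H\"older smoothness. In \emph{NeurIPS}, 2025. arXiv:2511.02276.
\bibitem[Zhu et~al.(2026)]{zhu26} Z.~Zhu, Y.~Zhang, and Y.~Xia. Minimax strong duality and sharp convex-hull limits for the projected subgradient method. arXiv:2611.36204, 2026.
\bibitem[Zoll and Grimmer(2026)]{zoll26} A.~Zoll and B.~Grimmer. Inexactly smooth performance estimation and new optimized gradient methods. arXiv:2606.01505, 2026.
\end{thebibliography}

\appendix

\section{Omitted Details for Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:chain}}
\label{app:chain}

\begin{proof}
Let $r=\norm{\bxi}$ and $S=\max_jG_j+r$, so that $\norm{\bv_j}\le S$ for all $j$. The domain is the ball of radius $r$ centered at the origin.

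\emph{Membership in the class.} The function $\x\mapsto h(-\x)$ is the conjugate of
\[
\bv\mapsto\frac\rho2\norm{\bv}^2+\min\Big\{-\sum_j\alpha_jb_j:\bal\in\Delta_n,\ \bv(\bal)=\bv\Big\}.
\]
This function is closed and $\rho$-strongly convex, and its domain is the convex hull of the $\bv_j$. Hence $h$ is convex and $(1/\rho)$-smooth, with $\norm{\nabla h}\le S$. So $\ell$ is $1$-strongly convex and $\kappa$-smooth, and $\norm{\nabla\ell}\le S+r$ on the ball.

\emph{One coordinate per query.} Define $h_k$ by Eq.~\eqref{eq:hard} with $\bal$ supported on $[k]$. It depends only on $x_1,\dots,x_k$. We claim that $h=h_k$ on the open set
\[
Z_k\triangleq\Big\{\x:\sum_{i\ge k}x_i^2<\varepsilon^2/(4S^2)\Big\}.
\]
Suppose that $\bal$ has mass $W>0$ on the indices above $k$, and move this mass to index $k$. The offset term gains at least $(\rho G_k^2+\varepsilon)W$. The coordinates of $\bv(\bal)$ below $k$ do not change, and those above $k$ become zero. The $k$-th coordinate changes from at least $G_k\alpha_k$ to $G_k(\alpha_k+W)$. The quadratic term therefore loses at most $\frac\rho2G_k^2((\alpha_k+W)^2-\alpha_k^2)\le\rho G_k^2W$. Finally, $\bv(\bal)$ moves by at most $2SW$, so on $Z_k$ the linear term loses less than $\varepsilon W$. Thus $\bal$ was not a maximizer, which proves the claim.

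\emph{The gap.} Choose $\bal=\be_n$ and minimize over the first $n-1$ coordinates. For $\x\in Z_n$, this gives
\[
\ell(\x)\ge\tfrac12\norm{\x}^2-\inner{\bv_n}{\x}-\tfrac\rho2\norm{\bv_n}^2\ge-\frac{\norm{\bom}^2}{2(1+\rho)}-\frac\rho2G_n^2-\varepsilon.
\]
Now take the feasible point $\z=\bxi/(1+\rho)$. Since $-\frac\rho2\norm{\bv}^2\le-\rho\inner{\bv}{\z}+\frac\rho2\norm{\z}^2$,
\[
\ell(\z)\le\frac{\norm{\bxi}^2}{2(1+\rho)}+\max_j\big\{b_j-\inner{\bv_j}{\bxi}\big\}.
\]
By Eq.~\eqref{eq:chain}, $G_j\xi_j\ge U_{n+1}+\sum_{i=j}^n(\omega_i\xi_i+\rho G_i^2)$. Hence, for every $j$,
\[
\inner{\bv_j}{\bxi}-b_j\ge U_{n+1}+\frac{\inner{\bom}{\bxi}}{1+\rho}+\rho G_n^2-n\varepsilon.
\]
The last three displays yield
\begin{equation}
\label{eq:gap}
\ell(\x)-\ell(\z)\ge U_{n+1}-\tfrac12\norm{\bxi-\bom}^2-(n+1)\varepsilon\qquad\text{for all }\x\in Z_n.
\end{equation}

\emph{Random rotation.} Let $O\in\R^{d\times n}$ have uniformly random orthonormal columns. Consider $\ell_O(\x)=h(O^\top\x)+\frac12\norm{\x}^2$ on the ball of radius $r$ in $\R^d$. It has the same parameters as $\ell$, and it satisfies $\ell_O(\x)\ge\ell(O^\top\x)$ and $\ell_O(O\z)=\ell(\z)$.

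Fix the method's random seed, and consider a modified run in which the $k$-th query is answered with $h_k$ in place of $h$. Let $\x_1,\dots,\x_T$ be its queries and $\x_n$ its output. Then $\x_k$ depends only on the first $k-1$ columns of $O$. Given these, each remaining column is uniform on the unit sphere of their orthogonal complement. Therefore $\E\sum_{i\ge k}(O^\top\x_k)_i^2\le nr^2/(d-n)$.

By Markov's inequality and a union bound, $O^\top\x_k\in Z_k$ for all $k\in[n]$ with probability at least $1-4S^2n^2r^2/(\varepsilon^2(d-n))$. On this event, the modified run coincides with the true run, and Eq.~\eqref{eq:gap} bounds the error from below. Off this event, the error is non-negative. Average over the seed and choose an $O$ whose expected error is at least the average. Letting $d\to\infty$, then $\varepsilon\to0$, and rescaling proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
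\label{app:lower}

\begin{proof}
The risk is non-decreasing in $\kappa$ and $\Psi$ is continuous, so it suffices to treat $\kappa<\infty$. With $\rho=1/(\kappa-1)$ and $n=T+1$, set
\[
t_0=T^{2/3},\qquad H=t_0+n,\qquad\chi=\exp(4\sqrt\rho+1/t_0),\qquad\gamma=\chi^2\rho.
\]
We take $N_0$ large enough that $\chi\le2$. Along the path of Section~\ref{subsec:path}, define
\[
\xi(t)\triangleq\frac{\sqrt\sigma\,w}{\sin\theta},\qquad U(t)\triangleq\frac{P}{\sin\theta}=\sqrt\sigma\,\xi(t).
\]
Eq.~\eqref{eq:identities} gives $-\dot U=\xi^2\cos\theta+\gamma\sigma$. With $I_j=[t_0+j-1,t_0+j]$, define the chain by
\[
\xi_j^2=\int_{I_j}\xi^2\dd t,\qquad\omega_j\xi_j=\int_{I_j}\xi^2\cos\theta\dd t,\qquad G_j^2=\chi^2\int_{I_j}\sigma\dd t,\qquad U_j=U(t_0+j-1).
\]
Then $0\le\omega_j\le\xi_j$ and $G_j\le\chi$. The second condition in Eq.~\eqref{eq:chain} holds with equality.

\emph{The first condition.} We have $-\dot U/U=\gamma\sin\theta/w+w\cot\theta$. The first term is at most $\sqrt\gamma$, because $w^2\ge2\gamma A\ge\gamma\sin^2\theta$. In the first phase $w$ is decreasing, so $\theta\ge wt$ and $w\cot\theta\le1/t$. In the second phase, $w\cot\theta=\cos\theta\sqrt{2\gamma/(1+\cos\theta)}\le\sqrt\gamma$. Hence $-\dot U/U\le2\sqrt\gamma+1/t_0\le\ln\chi$ on $[t_0,H]$. By the Cauchy--Schwarz inequality,
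\[
G_j\xi_j\ge\chi\int_{I_j}U\dd t\ge\chi U_{j+1}\ge U_j.
\]

\emph{The radius.} Since $P$ is non-increasing and $P\le w$, we have $\theta(t_0)\ge t_0P(t_0)$. Thus
\[
\norm{\bxi}^2=\int_{\theta(t_0)}^{\pi/2}\frac{P}{\sin^2\theta}\dd\theta\le P(t_0)\cot\theta(t_0)\le\frac1{t_0}.
\]

\emph{The gap.} The Cauchy--Schwarz inequality gives
\[
(\xi_j-\omega_j)^2=\frac{(\int_{I_j}\xi^2A\dd t)^2}{\int_{I_j}\xi^2\dd t}\le\int_{I_j}\xi^2A^2\dd t=\int_{I_j}\sigma w^2\tan^2\frac\theta2\dd t.
\]
By Eq.~\eqref{eq:identities}, $\frac{\mathrm d}{\mathrm dt}\big(P\tan\frac\theta2\big)=\dot C+\frac12\sigma w^2\tan^2\frac\theta2$. Integrating over $[0,H]$ and using $U_{n+1}=P(H)$, we obtain $U_{n+1}-\frac12\norm{\bxi-\bom}^2\ge C(H)$. Lemmas~\ref{lem:path} and~\ref{lem:chain} now give
\[
\Risk_T\ge\frac{G^2}{\lambda}\cdot\frac{\Psi(\chi H/\sqrt{\kappa-1})}{H(\chi+2T^{-1/3})^2}.
\]
The theorem follows because $H/T=1+\O(T^{-1/3})$, $\chi=1+\O(\kappa^{-1/2}+T^{-2/3})$, and $\Psi$ is non-increasing.
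\end{proof}

\section{Omitted Details for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:steps}}
\label{app:steps}

\begin{proof}
Consider one step, in the notation of Eq.~\eqref{eq:step}. Put $A=1-c$, $q=a/c\in(0,1]$ and $\mu=A_+\rho(1-\eta)$. The definition of $\eta$ gives
\[
(1-c_+^2)\eta=ac_++\mu,\qquad\mu=\frac{\rho(1-cc_+)}{1+c_++\rho},\qquad a\eta-c\mu=c_+M.
\]
Since $1-q=c_+/c$, these imply
\begin{equation}
\label{eq:coeff}
q\eta-\mu=(1-q)M,\qquad\text{and, if $c_+>0$,}\qquad(\eta-\mu)\tan^2\theta_+=\frac{q}{1-q}+\mu.
\end{equation}

\emph{Feasibility.} We have $\beta=q/A_+\in(0,1]$, so $\y\in\Y$. If $\eta=0$, then $\p_+=\y$. Otherwise,
\[
\p_+=(1-\beta)\p+\beta\Big(\x+\frac{\mu}{q\eta}(\x_+-\x)\Big).
\]
This point lies in $\Y$, because $M\ge0$ implies $0\le\mu\le q\eta$.

\emph{The projection.} The vector $\gh-\g$ lies in the normal cone of $\Y$ at $\x_+=\x-\eta\gh$. Fix $\z\in\Y$, let $\bu$ be as in Eq.~\eqref{eq:potential}, and put $\be=\x-\bu$. Testing the normal vector against $\bu$ and $\x$ gives
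\begin{equation}
\label{eq:normal}
\inner{\g-\gh}{\be-\eta\gh}\le0,\qquad\inner{\g-\gh}{\gh}\ge0.
\end{equation}
Both inequalities are trivial if $\eta=0$. In particular, $\Gamma\triangleq\inner{\g}{\gh}-\frac12\norm{\gh}^2$ lies in $[0,\frac12\norm{\g}^2]$.

\emph{The value estimate.} Let $\bb=\nabla h(\y)=\g-\x$. We start with $\hat h=h(\p)$ and update it by
\[
\hat h_+\triangleq h(\y)+\inner{\bb}{\p_+-\y}+\tfrac\rho2(1-\eta)^2\norm{\gh}^2.
\]
Define the surplus $\Sigma\triangleq\hat h-h(\y)-\inner{\bb}{\p-\y}$. At the first step, $\Sigma\ge0$ by convexity.

At a later step, mark the quantities of the previous step by a minus sign, and put $\br=(1-\eta_-)\gh_-$. Then $\p=\y_--\rho\br$. Also $\br=\bb_-+\x+\bn$, where $\bn=\gh_--\g_-$ is normal to $\Y$ at $\x$. By Eq.~\eqref{eq:coco},
\begin{equation}
\label{eq:surplus}
\Sigma=\D_h(\y_-,\y)+\rho\inner{\bb-\bb_-}{\br}+\tfrac\rho2\norm{\br}^2\ge\tfrac\rho2\norm{\bb-\bb_-+\br}^2.
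\end{equation}
The right-hand side equals $\frac\rho2\norm{\g+\bn}^2\ge\rho\big(\inner{\g+\bn}{\gh}-\frac12\norm{\gh}^2\big)$. If $\rho>0$, then $\eta>0$ and $\inner{\bn}{\gh}=\inner{\bn}{\x-\x_+}/\eta\ge0$. Thus $\Sigma\ge\rho\Gamma$ at every step after the first. Eq.~\eqref{eq:surplus} also applies to the final query, with $\y=\p$, where it gives $\hat h\ge h(\p)$.

\emph{The change in the potential.} From $A_+\y=(A_+-q)\p+q\x$ and $A_+-q-A=-qA$, we get
\[
\bu_+-\bu=q\be-\mu\gh,\qquad\be_+\triangleq\x_+-\bu_+=(1-q)\be-(\eta-\mu)\gh.
\]
Convexity gives $h(\z)\ge h(\y)+\inner{\bb}{\z-\y}$, and hence
\[
A_+\hat h_+-A\hat h-a\,h(\z)\le\inner{\bb}{\bu_+-\bu}+\tfrac12\mu(1-\eta)\norm{\gh}^2-A\Sigma.
\]
Since $\bb+\bu=\g-\be$, it follows that
\begin{equation}
\label{eq:change}
\Phi_+-\Phi\le\inner{\g-\gh}{q\be-\mu\gh}+Y-A\Sigma,
\end{equation}
where
\[
Y\triangleq\inner{\gh-\be}{q\be-\mu\gh}+\tfrac12\norm{q\be-\mu\gh}^2+\tfrac12\tan^2\theta_+\norm{\be_+}^2-\tfrac12\tan^2\theta\,\norm{\be}^2+\tfrac12\mu(1-\eta)\norm{\gh}^2.
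\]
If $c_+>0$, then by Eq.~\eqref{eq:coeff} the coefficients of this quadratic form are
\begin{align*}
\norm{\be}^2:&\quad\tfrac12\big[(1-q)^2\sec^2\theta_+-\sec^2\theta\big]=0,\\
\inner{\be}{\gh}:&\quad q+(1-q)\mu-(1-q)(\eta-\mu)\tan^2\theta_+=0,\\
\norm{\gh}^2:&\quad-\mu+\tfrac12\Big[\mu^2+\Big(\frac q{1-q}+\mu\Big)(\eta-\mu)+\mu(1-\eta)\Big]=\frac{q\eta-\mu}{2(1-q)}=\frac M2.
\end{align*}
If $c_+=0$, the term containing $\be_+$ is absent, and $q=1$, $\mu=\eta$, $M=c^2-\eta$. In that case
\[
Y=\inner{\gh}{\be}-\frac{\norm{\be}^2}{2c^2}-\frac\eta2\norm{\gh}^2\le\frac M2\norm{\gh}^2.
\]
In both cases, Eqs.~\eqref{eq:coeff}, \eqref{eq:normal} and~\eqref{eq:change} give
\[
\Phi_+-\Phi\le(1-q)M\inner{\g-\gh}{\gh}+\tfrac M2\norm{\gh}^2-A\Sigma\le M\Gamma-A\Sigma.
\]
This is at most $M\Gamma$ at the first step and at most $(M-\rho A)\Gamma$ afterwards. Sum over the steps and use $0\le\Gamma\le\bar G^2/2$. Replacing the final $\hat h$ by $h(\p)\le\hat h$ completes the proof.
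\end{proof}

\subsection{Proof of Lemma~\ref{lem:discrete}}
\label{app:discrete}

\begin{proof}
Write $A=A(\theta)$ and $A_+=A(\theta_+)$. The inequality $M\ge0$ is immediate if $\theta=0$, so assume $\theta>0$. Since $w^2\ge2\gamma A(\cdot)$ along the path, the function $\sqrt{A(\theta_\gamma(\cdot))}$ has derivative at least $\sqrt{\gamma/2}\,\sin\theta$ on $[t,t+\tau]$. Thus $\sqrt{A_+}\ge\sqrt A+y$, where $y\triangleq\zeta\sin\theta/\sqrt2\le\zeta\sqrt A$. The quantity $a/\sqrt{A_+}=\sqrt{A_+}-A/\sqrt{A_+}$ increases with $A_+$, so
\[
\frac a{\sqrt{A_+}}\ge y\Big(1+\frac{\sqrt A}{\sqrt A+y}\Big)\ge\frac{\zeta\sin\theta}{\sqrt2}\cdot\frac{2+\zeta}{1+\zeta}\ge\frac{\zeta\sin\theta}{1-\zeta}=\sqrt\rho\,\sin\theta.
\]
The last inequality uses $(2+\zeta)(1-\zeta)/(1+\zeta)\ge22/15>\sqrt2$ for $\zeta\le1/5$. Hence $M\ge0$.

Let $\Delta=\theta_+-\theta$. Using $M\ge0$, $a\le\Delta\sin\theta_+$ and $c\ge c_+$, we get
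\[
M-\rho A\le\frac{a^2}{\sin^2\theta_+}-\rho\frac{1-c^2}{1+c_+}-\rho A\le\Delta^2-2\rho A.
\]
The function $\sqrt{2A(\vartheta)}=2\sin(\vartheta/2)$ is $1$-Lipschitz. Two applications of the Cauchy--Schwarz inequality then give
\[
2\tau\big(C(t+\tau)-C(t)\big)\ge\Delta^2-\zeta^2(\sqrt{2A}+\Delta)^2\ge\Delta^2-\frac{2\zeta^2A}{1-\zeta}-\zeta\Delta^2=(1-\zeta)(\Delta^2-2\rho A).
\]
The last two displays prove the second claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:turn}}
\label{app:turn}

\begin{proof}
Put $c=\cos\theta$, $c'=\cos\theta'$ and $\bv=(1+1/c)(\x-\p)$. We have $\norm{\bu}^2=A\norm{\p}^2+c\norm{\z}^2-Ac\norm{\z-\p}^2$ and $\x-\bu=c\big(\frac{\bv}{1+c}-(\z-\p)\big)$. With $\hat h=h(\p)$, Eq.~\eqref{eq:potential} therefore becomes
\[
\frac{\Phi}{A(\theta)}=\ell(\p)-\ell(\z)+\tfrac12\norm{\z-\p}^2-\inner{\bv}{\z-\p}+\frac{\norm{\bv}^2}{2(1+c)}.
\]
Taking $\z=\p$ shows that the last term is at most $B/A(\theta)$.

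Before its projection, a \textsc{Turn} preserves $\p$ and $\bv$. It thus changes only the last term, multiplying it by $(1+c)/(1+c')$. The projection cannot increase Eq.~\eqref{eq:potential}, because the new $\bu$ lies in $\Y$. Hence the new potential satisfies
\[
\frac{\Phi'}{A(\theta')}\le\frac B{A(\theta)}\max\Big\{1,\frac{1+c}{1+c'}\Big\}.
\]
Since $\tan^2(\theta/2)=A(\theta)/(1+c)$, this is the stated bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:monotone}}
\label{app:monotone}

\begin{proof}
Write $k=K^2$. For $k>0$, the functions $1/w$ and $P$ are locally Lipschitz in $(k,\gamma)$, uniformly in the angle, and they are smooth except at the single angle where the phases meet. By dominated convergence, their integrals over $[0,\theta]$ are $C^1$ in $(\theta,k,\gamma)$. The implicit function theorem then shows that $k$ and $\theta_\gamma(t)$ are $C^1$ in $\gamma>0$ and continuous at $\gamma=0$. We may therefore fix $\gamma>0$ and differentiate. Put
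\[
k'\triangleq\frac{\mathrm dk}{\mathrm d\gamma},\qquad\psi(t)\triangleq\partial_\gamma\theta_\gamma(t),\qquad N(t)\triangleq\int_0^t\sigma A\dd t',\qquad Q\triangleq2C-P\sin\theta,\qquad R\triangleq AC-Q.
\]

\emph{Reduction.} By Eq.~\eqref{eq:identities}, $C(t)=\int_0^{\theta(t)}P\dd\vartheta-kt/2$. At a fixed angle in either phase, $\partial_kP=1/(2w)$ and $\partial_\gamma P=-\sigma A/w$. The terms containing $k'$ thus cancel, and the total derivative of $C(t)$ in $\gamma$ is $P\psi-N$. Moreover, $\frac{\mathrm d}{\mathrm d\theta}\ln A=(2-A)/\sin\theta$ and $\frac{\mathrm d}{\mathrm d\theta}\ln\tan^2\frac\theta2=2/\sin\theta$. Therefore
\[
\frac{\mathrm d}{\mathrm d\gamma}\ln\frac CA=\frac{R\psi-N\sin\theta}{C\sin\theta},\qquad\frac{\mathrm d}{\mathrm d\gamma}\ln\frac C{\tan^2(\theta/2)}=\frac{-Q\psi-N\sin\theta}{C\sin\theta}.
\]
Since $R\ge-Q$, it suffices to prove
\begin{equation}
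\label{eq:goal}
R\psi\le N\sin\theta\quad\text{when }\psi>0,\qquad\qquad Q|\psi|\le N\sin\theta\quad\text{when }\psi<0.
\end{equation}
Both $Q$ and $R$ vanish at time $0$, and Eq.~\eqref{eq:identities} gives
\begin{equation}
\label{eq:QR}
\dot Q=\sigma A(w^2-\gamma A),\qquad\dot R=Cw\sin\theta-\tfrac12\sigma Aw^2.
\end{equation}

\emph{Formulas for $\psi$.} Differentiate $t=\int_0^\theta\mathrm d\vartheta/w$ in the first phase, and $H-t=\int_\theta^{\pi/2}\mathrm d\vartheta/w$ in the second. As $\psi$ is continuous in $t$ and $\psi(H)=0$, we obtain
\begin{equation}
\label{eq:psi-formula}
\psi=\frac w2\int_0^\theta\frac{k'-2A(\vartheta)}{w(\vartheta)^3}\dd\vartheta\quad(t\le t_1),\qquad\qquad\psi=-\frac{w\,(H-t)}{2\gamma}\quad(t\ge t_1).
\end{equation}
In particular $\psi(t_1)\le0$, which forces $k'\le2$. Since $w$ decreases in the first phase,
\begin{equation}
\label{eq:psi-upper}
\psi\le w\int_0^\theta\frac{\cos\vartheta}{w(\vartheta)^3}\dd\vartheta\le\frac{\sin\theta}{w^2}\le\frac{2\sin\theta}k\qquad(t\le t_1).
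\end{equation}

\emph{Case of $\psi>0$.} Here $t<t_1$. In the first phase, $\sigma=1$ and $\dot C\le w^2/2\le K\dot\theta/2$, so $C\le K\theta/2$. Using $\theta\sin\theta\le2A$ in Eq.~\eqref{eq:QR}, we get $\dot R\le A(Kw-w^2/2)\le kA/2$. Thus $R\le kN/2$, and Eq.~\eqref{eq:psi-upper} gives Eq.~\eqref{eq:goal}.

\emph{Case of $\psi<0$ and $t\ge t_1$.} Here $t_1<H$, so $k\le4\gamma A(t)$. On $[0,t]$ we have $w^2-\gamma A\le\max\{k,\gamma A(t)\}\le4\gamma A(t)$, and hence $Q\le4\gamma AN$ at time $t$. In the second phase, $\dot A=A\sqrt{2\gamma(2-A)}\ge\sqrt{2\gamma}\,A$, which gives $\sqrt{2\gamma}(H-t)\le\ln(1/A)$. Also $w/\sin\theta=\sqrt{2\gamma/(2-A)}\le\sqrt{2\gamma}$. By Eq.~\eqref{eq:psi-formula},
\begin{equation}
\label{eq:psi-lower}
\frac{4\gamma A|\psi|}{\sin\theta}=2A(H-t)\frac w{\sin\theta}\le2A\ln\frac1A\le\frac2e<1.
\end{equation}
This proves Eq.~\eqref{eq:goal}.

\emph{Case of $\psi<0$ and $t<t_1$.} In the first phase, Eq.~\eqref{eq:psi-formula} gives $w\dot\psi+\gamma\psi\sin\theta=k'/2-A$. Differentiating once more gives $\ddot\psi=-\gamma\psi\cos\theta-\sin\theta$. Also $\frac{\mathrm d^2}{\mathrm dt^2}\sin\theta=-(w^2+\gamma\cos\theta)\sin\theta$. The Wronskian $W=\dot\psi\sin\theta-\psi\frac{\mathrm d}{\mathrm dt}\sin\theta$ therefore satisfies $W(0)=0$ and, by Eq.~\eqref{eq:psi-upper},
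\[
\dot W=(w^2\psi-\sin\theta)\sin\theta\le0.
\]
So $\psi/\sin\theta$ is non-increasing on $(0,t_1]$. Its value at $t_1$ is at least $-1/k$. Indeed, it is zero if $t_1=H$, and otherwise Eq.~\eqref{eq:psi-lower} applies at $t_1$, where $4\gamma A=k$. Hence $|\psi|\le(\sin\theta)/k$ at time $t$. Finally, Eq.~\eqref{eq:QR} gives $Q\le kN$ in the first phase, and Eq.~\eqref{eq:goal} follows.

This proves that both ratios are non-increasing. The statement about certificates then follows from Lemma~\ref{lem:turn}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:sharp}}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $T_0$ large enough that $m\ge3$ and $J\ge1$. By construction, $H=T(1-\O(T^{-1/3}\log T))$.

\emph{Localization.} Strong convexity and the optimality of $\xs$ give $\inner{\nabla\ell(\z_i)}{\z_i-\xs}\ge\norm{\z_i-\xs}^2$. Since the projection is non-expansive and $i^2-2i\le(i-1)^2$,
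\[
i^2\norm{\z_{i+1}-\xs}^2\le(i-1)^2\norm{\z_i-\xs}^2+\norm{\nabla\ell(\z_i)}^2.
\]
Summing over $i\in[m^2]$ shows that $\xs\in\Y$. The diameter of $\Y$ is at most $2G/m$, so every step has $\norm{\g}\le\bar G\triangleq(1+2/m)G$.

\emph{Number of queries.} When $\gamma=0$, the check only tests the convexity of $h$, and it cannot fail. Since $(1-1/m)^F\le T^{-2}$, at most $F$ blocks are rejected. Each of them uses at most $2m+1$ queries. The $J$ accepted blocks use at most $J(m+2)+m$ queries. Adding the $m^2$ queries for localization, the total is at most $T$.

\emph{Invariant.} Let $\Lambda=\bar G^2/(1-2/m)$. We show that, whenever the loop condition is tested, $(\p,\x)$ is a $(\theta_\gamma(t),\Lambda C_\gamma(t))$-certificate. This is trivial while $t=0$. For $t>0$, a rejection preserves it by Lemma~\ref{lem:monotone}.

Consider an accepted block. The angle $\theta_-$ in Line~\ref{line:prime} exists, because $M(\vartheta,\theta_\gamma(t))$ is positive at $\vartheta=0$ and negative as $\vartheta\uparrow\theta_\gamma(t)$. By Lemma~\ref{lem:turn}, turning to the smaller angle $\theta_-$ does not increase the bound of the certificate. The step that follows has $M_1=0$. If Line~\ref{line:prime} is skipped, then $\rho A=0$ at the first step. In both cases, Lemmas~\ref{lem:steps} and~\ref{lem:discrete} show that the bound grows over the block by at most
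\[
\frac{\tau\bar G^2}{1-\tau\sqrt\gamma}\big(C_\gamma(t+m)-C_\gamma(t)\big).
\]
If $t=0$, then $\tau=1/2$ and the prefactor is at most $\bar G^2$. If $t\ge m$, the increment of $C_\gamma$ vanishes unless $t_1>m$. In that case $\sqrt\gamma<2/m$ by Lemma~\ref{lem:path}(ii), so the prefactor is at most $\Lambda$. This proves the invariant.

At termination the angle is $\pi/2$. For the final value of $\gamma$, Lemma~\ref{lem:path}(i) gives
\[
\ell(\x_T^\dagger)-\ell(\xs)\le\Lambda\,\Psi(H\sqrt\gamma)/H.
\]

\emph{The final guess.} If $\sqrt\gamma\le1/(\sqrt\kappa+1)$, then $\rho\le1/\kappa$, and the check passes. Put $\sqrt{\gamma_\star}=(1-1/m)/(\sqrt\kappa+4)$, which is below the initial value $1/5$. At termination, either $\gamma\ge\gamma_\star$, or $\gamma=0$ and $H^2\gamma_\star<T^{-2}$. In both cases Lemma~\ref{lem:path}(iii) gives $\Psi(H\sqrt\gamma)\le(1+T^{-2})\Psi(H\sqrt{\gamma_\star})$. Substituting the values of $\Lambda$, $H$ and $m$ completes the proof.
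\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Let $\varepsilon=T^{-1/3}\log T+\kappa^{-1/2}$, which tends to zero. For (i), apply Theorem~\ref{thm:upper} with budget $\lceil(1+c_0\varepsilon)T\rceil$, where $c_0$ is a large absolute constant. Its prefactor is then at most that of Theorem~\ref{thm:lower}, and its argument of $\Psi$ is at least as large. The claim follows because $\Psi$ is non-increasing.

For (ii), the arguments of $\Psi$ in both theorems differ from $T/\sqrt\kappa$ by $\O(\varepsilon T/\sqrt\kappa)=o(1)$. By Lemma~\ref{lem:path}(iii), $\ln\Psi$ is continuous and $\ln\Psi(s)-\ln s+2s$ converges as $s\to\infty$. Hence $\ln\Psi$ is uniformly continuous on $[0,\infty)$, which proves the claim.
\end{proof}

\section{Supporting Lemmas}
\label{app:support}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
(i) Regard $\sigma$, $w$ and $P$ as functions of the angle. Let $\vartheta:[0,H]\to[0,\pi/2]$ be any absolutely continuous path from $0$ to $\pi/2$. Since $0<\sigma\le1$, along this path
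\[
\big(\tfrac12\dot\vartheta^2-\gamma A\big)_+\ge\sigma\big(\tfrac12\dot\vartheta^2-\gamma A\big)\ge\sigma\big(w\dot\vartheta-\tfrac12w^2-\gamma A\big)=P(\vartheta)\dot\vartheta-\tfrac12K^2.
\]
The integral of the right-hand side does not depend on the path, and equality holds throughout for $\vartheta=\theta_\gamma$. Thus $C_\gamma(H)$ is the minimal action on $[0,H]$. Rescaling time to $[0,1]$ proves (i).

(ii) We may assume $\gamma>0$. Let $\theta_1=\theta_\gamma(t_1)$. Then $w^2\ge K^2/2\ge2\gamma A(\theta_1)=4\gamma\sin^2(\theta_1/2)$, so $t_1\sqrt\gamma\le\theta_1/(2\sin(\theta_1/2))\le2$. Next, $t_1<H$ exactly when $K^2<4\gamma$. At $K^2=4\gamma$ we have $w=2\sqrt\gamma\cos(\theta/2)$, which gives $H\sqrt\gamma=\ln(1+\sqrt2)$. The claim follows because $K$ is strictly decreasing in $H$.

(iii) Positivity follows from (i), since $\dot C\ge0$ and $\dot C(0)>0$. The two-sided bound follows from Eq.~\eqref{eq:psi} and $0\le A\le1$. For $\gamma=0$ and $H=1$, the speed is constant and equal to $\pi/2$, so $\Psi(0)=\pi^2/8$.

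For the asymptotic formula, take $\gamma=1$ and $H=s\to\infty$, so that $\Psi(s)=sC(H)$. Then $K\to0$, and $A(\theta_1)=K^2/4$ gives $\theta_1\sim K/\sqrt2$. Substituting $\theta=Ku$ in the first phase,
\[
t_1\to\int_0^{1/\sqrt2}\frac{\mathrm du}{\sqrt{1-u^2}}=\frac\pi4,\qquad C(H)=C(t_1)\sim K^2\int_0^{1/\sqrt2}\frac{\frac12-u^2}{\sqrt{1-u^2}}\dd u=\frac{K^2}4\sim\frac{\theta_1^2}2.
\]
In the second phase $\dot\theta=2\sin(\theta/2)$, so $\ln\tan(\theta/4)$ grows at unit rate. Hence $\tan(\theta_1/4)=\tan(\pi/8)e^{t_1-s}$, and $C(H)\sim8\tan^2(\pi/8)\,e^{\pi/2-2s}$. Finally, $\tan^2(\pi/8)=3-2\sqrt2$.
\end{proof}

\end{document}
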